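# ORACLE RATES AND SPARSISTENCY IN PENALIZED LIKELIHOOD ESTIMATION OF WELL-CONDITIONED PRECISION MATRICES WHEN $p\gg n$

Claude

*Autonomous unpublished manuscript*

Lam and Fan (2009) showed that a local minimizer of the penalized likelihood estimates a sparse precision matrix with squared Frobenius error of order $(p_n+s_n)\log p_n/n$. Here $p_n$ is the dimension and $s_n$ is the number of nonzero off-diagonal entries. Their theorem requires $p_n+s_n=o(n)$, and they conjectured an extension to $p_n\gg n$. We prove such an extension for SCAD-type penalties, provided that the penalty grows quadratically beyond a fixed constant or that the diagonal of the estimator is bounded.

We assume Gaussian or log-Sobolev data, bounded eigenvalues and explicit lower bounds on the tuning parameter $\lambda_n$. The nonzero entries must exceed a multiple of $\max(\lambda_n,d_n\lambda_n^2)$, where $d_n$ is the largest number of nonzero entries in a column. Then every *global* minimizer has squared error of order $(p_n+s_n)/n$, with no logarithmic factor. For Gaussian data with $p_n\to\infty$ and $n\lambda_n^2/d_n\to\infty$, the error is asymptotic to the Cramér–Rao bound for a known zero pattern. Gaussian models with bounded $d_n$ and signals of fixed size are covered whenever $\log p_n=o(n)$. We also give conditions for sparsistency, and show that the term $d_n\lambda_n^2$ cannot be replaced by one of smaller order.

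**1. Introduction.** Sparse precision matrices are basic to graphical modeling, discriminant analysis and portfolio allocation, where the variables often far outnumber the observations. Let $\mathbf y_1,\dots,\mathbf y_n$ be a random sample in $\mathbb R^{p_n}$ with mean zero, covariance matrix $\Sigma_0$ and precision matrix $\Omega_0=\Sigma_0^{-1}$. With $S=n^{-1}\sum_i\mathbf y_i\mathbf y_i^T$, the penalized likelihood method minimizes

$$
q(\Omega)=\ell(\Omega)+\sum_{i\ne j}p_{\lambda_n}(|\omega_{ij}|),\qquad \ell(\Omega)=\operatorname{tr}(S\Omega)-\log|\Omega|. \tag{1.1}
$$

Rothman et al. (2008) obtained the squared Frobenius rate $(p_n+s_n)\log p_n/n$ for the $L_1$-penalty. Lam and Fan (2009, Theorems 1 and 2) extended it to nonconvex penalties such as the SCAD of Fan and Li (2001). They also proved sparsistency: with probability tending to 1, every zero entry is estimated as zero. For nonconvex penalties their result concerns some local minimizer, and it requires

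$$
(p_n+s_n)(\log p_n)^k=O(n)\ \text{ for some }k>1,\qquad (p_n+s_n)\log p_n/n=O(\lambda_n^2). \tag{1.2}
$$

They remarked that the theorem should remain true for $p_n\gg n$. They also suggested that conditions on the tail of the penalty would allow a global minimizer to be used.

Later work on (1.1) has mainly followed two lines. The first uses eigenvalue bounds and keeps a restriction on the total sparsity. Sun et al. (2017) removed the logarithmic factor for the inverse correlation matrix when $n\gtrsim s_n\log p_n$, and Christensen et al. (2026) treated further penalties when $s_n\log p_n=o(n)$. These conditions permit $p_n\gg n$ only if almost all variables are isolated.

The second line replaces total sparsity by column sparsity, at the price of other assumptions. Ravikumar et al. (2011) need $n\gtrsim d_n^2\log p_n$, an incoherence condition, and bounds on the row-sum norms of $\Sigma_0$ and of the inverse restricted Hessian. Fan, Xue and Zou (2014) and Loh and Wainwright (2017) dispensed with incoherence, but their bounds still depend on such norms. Loh and Wainwright (2015, 2017) also impose side constraints; in the later paper, a bound on the operator norm makes $\ell$ strongly convex.

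Global optimizers of $L_0$-type likelihood criteria were studied by Shen, Pan and Zhu (2012), who proved selection consistency under a separation condition. Bertsimas, Lamperski and Pauphilet (2020) compute such optimizers using entrywise bounds or a ridge term. Column-by-column estimators, such as those of Yuan (2010) and Cai, Liu and Luo (2011), allow $p_n\gg n$. They do not address (1.1), and their error bounds carry a logarithmic factor.

In this paper we remove (1.2) for SCAD-type penalties, without incoherence, row-sum conditions or a constraint on the operator norm. When $p_n>n$ and the penalty is bounded, $q$ has no global minimizer, since $q(I+t\mathbf v\mathbf v^T)\to-\infty$ whenever $S\mathbf v=0$ and $\mathbf v\neq0$. We consider two remedies:

- Let the penalty grow again beyond a fixed constant. For Gaussian data we then need $\lambda_n^4\gtrsim\log(p_n\vee n)/n$.
- Keep the penalty unchanged and bound the diagonal of $\Omega$. For Gaussian data we then need $\lambda_n^2\gtrsim\{d_n+\log(p_n\vee n)\}/n$.

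In both cases, under bounded eigenvalues and a minimum signal of order $\max(\lambda_n,d_n\lambda_n^2)$, every global minimizer has the oracle rate $(p_n+s_n)/n$.

Some limitations should be stated. Our distributional condition is stronger than the marginal tail condition of Lam and Fan (2009). The $L_1$-penalty is not covered, and computation is not studied. For SCAD with neither a tail nor a constraint, we obtain a good local minimizer only when the squared column sparsities sum to $o(n^2)$; see Section 3.

The difficulty when $p_n\gg n$ is that even the oracle error diverges. One cannot work in a small Frobenius ball, and outside such a ball $-\log|\Omega|$ has no uniform curvature. We center the likelihood at a one-step oracle estimator, in the classical manner [see Bickel (1975)]. We then control the noise by a weighted union bound in the spirit of Barron and Cover (1991), with a capped $L_1$ measure of complexity as in Zhang and Zhang (2012). The main new step is Lemma 2. It encodes only the entries outside the true support, and it recovers curvature one column at a time.

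We write $\|B\|$, $\|B\|_F$ and $\|B\|_{\max}$ for the operator, Frobenius and entrywise maximum norms of a matrix $B$, and $B_j$ for its $j$th column. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $A\preceq B$ means that $B-A$ is positive semidefinite.

**2. Estimation by global minimizers.** We first give the conditions, then the main results, and then an example showing that the signal condition is sharp. All proofs are in Section 4.

2.1. *Technical conditions.* Let $S_1=\{(i,j):\omega^0_{ij}\ne0\}$, which includes the diagonal. Let $d_{nj}$ be the number of nonzero entries in column $j$ of $\Omega_0$, so that $\sum_jd_{nj}=p_n+s_n$. Put

$$
d_n=\max_jd_{nj},\qquad \beta_n=\min_{(i,j)\in S_1}|\omega^0_{ij}|,\qquad b_n^2=\frac1{n^2}\sum_jd_{nj}^2,\qquad \rho_n^2=\frac{\kappa_n\log(p_n\vee n)}n,
$$

where $\kappa_n=1$ for Gaussian data and $\kappa_n=\log n$ otherwise. Fix constants $\tau\ge1$, $a\ge1$ and $R\ge2\tau$. Throughout, $K$ is a sufficiently large constant depending only on $\tau$, $a$ and $R$.

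(A) The eigenvalues of $\Sigma_0$ lie in $[1/\tau,\tau]$. The law of $\mathbf y_1$ satisfies the log-Sobolev inequality $\operatorname{Ent}(g^2)\le2\tau E\|\nabla g\|_2^2$.

(B) $\lambda_n\ge K\rho_n$ and $\beta_n\ge K\max(\lambda_n,d_n\lambda_n^2)$.

(C) For $\lambda=\lambda_n$, the penalty is nondecreasing and lower semicontinuous, with $p_\lambda(0)=0$ and $p_\lambda(t)\ge a^{-1}\lambda\min(t,\lambda)$. On $[a\lambda,R]$ it equals a constant $h_\lambda\le a\lambda^2$.

(D) For $\lambda=\lambda_n$ and $t\ge2R$, we have $p_\lambda(t)\ge h_\lambda+a^{-1}\lambda^2t^2$.

For Gaussian data, the second part of (A) follows from the first. It also holds, with a suitable $\tau$, for strongly log-concave laws and Lipschitz images of Gaussian laws.

Condition (C) covers the SCAD, hard-thresholding, capped $L_1$ and $L_0$ penalties, and the minimax concave penalty of Zhang (2010). Condition (D) is used only where stated. Adding $\lambda^2(t-R)_+^3$ to SCAD gives a penalty that satisfies (C) and (D), as well as the singularity and smoothness conditions of Lam and Fan (2009).

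Each column of $\Omega_0$ has Euclidean norm at most $\tau$, so $d_n\beta_n^2\le\tau^2$. Condition (B) therefore limits $d_n$. It places no separate restriction on $p_n+s_n$.

Let $\mathcal V$ be the space of symmetric matrices vanishing outside $S_1$, and let $\mathcal P$ be the orthogonal projection onto it. The operator $\mathcal HB=\mathcal P(\Sigma_0B\Sigma_0)$ on $\mathcal V$ is self-adjoint, with eigenvalues in $[\tau^{-2},\tau^2]$. Define

$$
L=-\mathcal H^{-1}\mathcal P(S-\Sigma_0),\qquad v_n=\frac2n\operatorname{tr}(\mathcal H^{-1})\asymp\frac{p_n+s_n}n .
$$

In the Gaussian model with $S_1$ known, the Fisher information is $n\mathcal H/2$. Hence $v_n$ is the Cramér–Rao bound for the squared Frobenius risk in that model.

2.2. *Properties of global minimizers.*

THEOREM 1 (Rate of convergence). *Under conditions* (A)–(C), *let $\hat\Omega$ be either*

(i) *any global minimizer of (1.1) over all positive definite matrices, provided that* (D) *holds and $\lambda_n^2\ge K\rho_n$; or*

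(ii) *any global minimizer of (1.1) over the positive definite matrices with $\max_j\omega_{jj}\le R$, provided that $\lambda_n^2\ge K^2d_n/n$.*

*Such a minimizer exists with probability tending to 1, and*

$$
\|\hat\Omega-\Omega_0-L\|_F^2=O_P(b_n^2/\lambda_n^2),\qquad \|\hat\Omega-\Omega_0\|_F^2=O_P\{(p_n+s_n)/n\}. \tag{2.1}
$$

*If the data are Gaussian, $p_n\to\infty$ and $n\lambda_n^2/d_n\to\infty$, then $\|\hat\Omega-\Omega_0\|_F^2/v_n\to1$ in probability. The last of these three conditions is automatic in case* (i).

For example, take Gaussian data with bounded $d_n$. If $\beta_n$ is bounded away from zero, case (i) applies whenever $\log p_n=o(n)$, with $\lambda_n^2=K\rho_n\to0$. The criterion is then exactly (1.1), with no constraint. Case (ii) allows the usual SCAD penalty, with both $\lambda_n$ and $\beta_n$ of order $\{\log(p_n\vee n)/n\}^{1/2}$. In these examples, not knowing the zero pattern asymptotically costs neither a logarithm nor a constant factor as $p_n\to\infty$.

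THEOREM 2 (Sparsistency). (a) *Under the conditions of Theorem 1, the set $\{(i,j):i\ne j,\ |\hat\omega_{ij}|>\lambda_n\}$ differs from the off-diagonal part of $S_1$ in $O_P(b_n^2/\lambda_n^2)$ elements. This number is $O_P\{(p_n+s_n)/n\}$.*

(b) *If in addition $b_n=o(\lambda_n)$, then the support of $\hat\Omega$ equals $S_1$ with probability tending to 1.*

(c) *Assume* (A)–(D), *$\lambda_n^2\ge K^2d_n/n$ and $\liminf_{t\downarrow0}p_{\lambda_n}(t)/t>4\tau$. Then, with probability tending to 1, (1.1) has an unconstrained local minimizer that vanishes outside $S_1$. This minimizer satisfies the conclusions of Theorem 1.*

For bounded $d_n$, part (b) allows $p_n=o(n^2\lambda_n^2)$. Parts (a) and (c) need no such restriction. Part (c) applies, for instance, to $p_\lambda(t)=\min(5\tau t,\lambda^2)+4\lambda^2(t-R)_+^3$. It asks for a fixed slope at the origin, whereas the slope required by (1.2) diverges when $p_n\ge n$.

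2.3. *Sharpness of the signal condition.* The term $d_n\lambda_n^2$ in (B) has no counterpart in the local theory. It arises because a positive rank-one perturbation can cancel many true entries at little cost in likelihood.

THEOREM 3. *Let $p_n\to\infty$ through powers of two. Let the penalty satisfy* (C), *with $\tau=2$, and suppose that*

$$
\lambda_n\ge\{\log(p_n\vee n)/n\}^{1/2},\qquad 2a\lambda_n\le\beta_n\le p_n^{-1/2}/4,\qquad \beta_n=o(p_n\lambda_n^2).
$$

*There are Gaussian models satisfying* (A), *with $d_n=p_n$ and minimum signal $\beta_n$, for which the following holds with probability tending to 1. Every global minimizer of (1.1), with or without the diagonal bound, satisfies $\|\hat\Omega-\Omega_0\|_F^2\ge p_n^2\beta_n^2/16$.*

This lower bound is of larger order than $(p_n+s_n)/n=p_n^2/n$. In particular, take $p_n\asymp n^{1/4}$, $\beta_n=p_n^{-1/2}/4$ and $\lambda_n=p_n^{-2/3}$. Then (1.2) holds and $\beta_n/\lambda_n\to\infty$, so the theorem of Lam and Fan (2009) gives a consistent local SCAD minimizer. Yet the error of every global minimizer diverges, whatever tail is attached beyond $R$. Such tail conditions alone therefore do not make the local theorem global.

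**3. Extension to smaller tuning parameters.** When $d_n$ is large, Theorem 1 requires $\lambda_n$ to be of larger order than $\rho_n$. A small ridge term removes this requirement.

THEOREM 4. *Assume* (A)–(C), *and let $\gamma_n\ge K(d_n/n+\rho_n^2)$. Then every global minimizer of $q(\Omega)+\gamma_n\|\Omega\|_F^2$ over the positive definite matrices satisfies $\|\hat\Omega-\Omega_0\|_F^2=O_P(p_n\gamma_n)$.*

For Gaussian data, the resulting rate is $p_n\{d_n+\log(p_n\vee n)\}/n$. If $\beta_n\asymp d_n^{-1/2}$, a sample size of order $d_n^{3/2}\log(p_n\vee n)$ suffices.

For comparison, we record what the same centering gives under the stronger constraint of Loh and Wainwright (2017). Strong convexity makes this case much easier, and it excludes the perturbation behind Theorem 3 when that perturbation is large.

THEOREM 5. *Assume* (A), (C), *$\lambda_n\ge K\rho_n$ and $\beta_n\ge K\lambda_n$. Every global minimizer $\hat\Omega$ of (1.1) over the positive definite matrices with $\|\Omega\|\le R$ satisfies*

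$$
\|\hat\Omega-\Omega_0-L\|_F^2=O_P(b_n^2),\qquad \|\hat\Omega-\Omega_0\|_F^2=O_P\{(p_n+s_n)/n\}.
$$

*If $b_n\to0$, then $\hat\Omega$ is an unconstrained local minimizer of (1.1) with probability tending to 1.*

The first condition in (1.2) implies $b_n\to0$, since $b_n\le(p_n+s_n)/n$.

**4. Proofs.** We begin with four lemmas. The first collects concentration bounds, and the second controls the noise uniformly. The last two give lower bounds for $\ell$ and $q$ on the whole positive definite cone.

We drop the subscript $n$, assume $n$ is large, and put $\bar p=p\vee n$ and $\epsilon^2=d/n+\rho^2$. Constants $c,C,c_1,C_1$ depend only on $\tau,a,R$, and *not on $K$*. From $d\beta^2\le\tau^2$ and $\beta\ge K\lambda\ge K^2\rho$ we get

$$
d\lambda^2\le\tau^2/K^2\le1,\qquad \epsilon^2\le2d\rho^2\le2\tau^2/K^4. \tag{4.1}
$$

Lemmas 1–3 use only (A) and (4.1). Define

$$
Z=S-\Sigma_0,\qquad W=Z+\Sigma_0L\Sigma_0,\qquad \tilde\Omega=\Omega_0+L.
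$$

By the definition of $L$, the matrix $W$ vanishes on $S_1$.

Let $Y$ be the $n\times p$ data matrix. We use the following known results.

(F1) Under (A), $P\{|g(Y)-Eg(Y)|>u\}\le2e^{-u^2/(2\tau)}$ for every $g$ that is 1-Lipschitz in the Frobenius norm [Ledoux (2001), Chapter 5].

(F2) For fixed symmetric $B$ and $t\ge1$, with probability at least $1-2e^{-t}$,

$$
|\langle Z,B\rangle|\le C\{\|B\|_F(t/n)^{1/2}+\|B\|t/n\}.
$$

This is the Hanson–Wright inequality of Adamczak (2015), which applies by (F1), for the matrix $I_n\otimes B/n$.

(F3) Let $\Gamma$ be a standard Gaussian element of $\mathcal V$. Suppose $X\in\mathcal V$ is centered and $\langle X,B\rangle$ has sub-Gaussian norm at most $\sigma\|B\|_F$ for all $B\in\mathcal V$. Then $E\,\mathcal N(X)\le C\sigma E\,\mathcal N(\Gamma)$ for every norm $\mathcal N$. This is Talagrand's comparison inequality [Vershynin (2018), Corollary 8.6.3].

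(F4) $E\|\Gamma\|\le C(d+\log p)^{1/2}$ [Bandeira and van Handel (2016), Theorem 1.1].

LEMMA 1. *There are an integer $k\ge4d$ with $1/k\le C\rho^2$ and an event $\mathcal E$ with $P(\mathcal E)\to1$ such that:*

(a) *On $\mathcal E$, $\|Z_{II}\|\le1/(4\tau)$ for all index sets with $|I|\le2k$, and $\mathbf v^TS\mathbf v\ge(\|\mathbf v\|_2^2-\|\mathbf v\|_1^2/k)/(2\tau)$ for all $\mathbf v$.*

(b) *On $\mathcal E$, $\|L\|\le C\epsilon\le1/(4\tau)$ and $\|Z\|_{\max}+\|L\|_{\max}+\|W\|_{\max}\le C\rho$.*

(c) *For fixed symmetric $B$ and $t\ge1$, $P\{\mathcal E,\ |\langle L,B\rangle|>C\|B\|_F(t/n)^{1/2}\}\le2e^{-t}$.*

(d) *$\operatorname{tr}L^4=O_P(b^2)$ and $\|L\|_F^2=O_P\{(p+s)/n\}$. For Gaussian data with $p\to\infty$, $\|L\|_F^2/v_n\to1$ in probability.*

PROOF. By (F2), a fixed unit vector satisfies $|\mathbf v^TZ\mathbf v|\le1/(8\tau)$ with probability at least $1-2e^{-cn}$. Take $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\min(2k,p)$. They contain at most $(9p)^{2k}$ points in total. Let $k$ be the integer part of a small multiple of $\rho^{-2}$. Then the first assertion of (a) holds on an event $\mathcal E_0$ of probability tending to 1, and $k\ge4d$ by (4.1).

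Split any $\mathbf v$ into blocks of $k$ coordinates in decreasing order of magnitude, as in Candès, Romberg and Tao (2006). The Euclidean norms of the blocks sum to at most $\|\mathbf v\|_2+\|\mathbf v\|_1/\sqrt k$. Hence $|\mathbf v^TZ\mathbf v|\le(\|\mathbf v\|_2^2+\|\mathbf v\|_1^2/k)/(2\tau)$ on $\mathcal E_0$, which proves (a).

For $B\in\mathcal V$ and $Y\in\mathcal E_0$, we have $\|YB\|_F^2=n\sum_jB_j^TSB_j\le2\tau n\|B\|_F^2$. So two data matrices $Y,Y'\in\mathcal E_0$ satisfy

$$
|\langle S-S',B\rangle|=n^{-1}|\operatorname{tr}\{(Y-Y')^T(Y+Y')B\}|\le Cn^{-1/2}\|Y-Y'\|_F\|B\|_F .
$$

Thus $Y\mapsto L$ is $Cn^{-1/2}$-Lipschitz on $\mathcal E_0$. By Kirszbraun's theorem, it has an extension $\bar L$ to all $Y$, with values in $\mathcal V$ and the same Lipschitz constant.

Fix $B\in\mathcal V$ with $\|B\|_F=1$. By (F1) and (F2), each of the three events

$$
|\langle\bar L-E\bar L,B\rangle|\le Cn^{-1/2},\qquad |\langle L,B\rangle|=|\langle Z,\mathcal H^{-1}B\rangle|\le Cn^{-1/2},\qquad \bar L=L
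$$

has probability at least $3/4$. They therefore intersect, which gives $\|E\bar L\|_F\le Cn^{-1/2}$. Now (F1) gives (c) with $\mathcal E_0$ in place of $\mathcal E$.

By (F3) and (F4), $E\|\bar L\|\le C\epsilon$. By (F1), $\|\bar L\|\le C\epsilon$ with probability tending to 1. The entrywise bounds follow from (F2) and (c) with $t=3\log\bar p$ and a union bound. Intersecting these events with $\mathcal E_0$ defines $\mathcal E$ and proves (b).

A term $\Gamma_{ij}\Gamma_{jl}\Gamma_{lm}\Gamma_{mi}$ has nonzero mean only if $i=l$ or $j=m$. Hence $E\operatorname{tr}\Gamma^4\le6\sum_jd_j^2$. Applying (F3) to the norm $(\operatorname{tr}X^4)^{1/4}$ gives $\operatorname{tr}L^4=O_P(b^2)$. By (F2), each of the $p+s/2$ orthonormal coordinates of $L$ has fourth moment at most $Cn^{-2}$. Therefore $E\|L\|_F^4\le C(p+s)^2/n^2$.

For Gaussian data, $\operatorname{var}\langle Z,B\rangle=2\langle B,\mathcal HB\rangle/n$ on $\mathcal V$, so $E\|L\|_F^2=v_n$. By (F1), $\|L\|_F=E\|\bar L\|_F+O_P(n^{-1/2})$. Since $nv_n\to\infty$, the ratio $\|L\|_F^2/v_n$ differs from a deterministic sequence by $o_P(1)$. The ratio has mean 1 and bounded second moment, so that sequence tends to 1. □

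For symmetric $\Delta\succeq-2\Omega_0$, let $A=\Sigma_0^{1/2}\Delta\Sigma_0^{1/2}$, with eigenvalues $\delta_i\ge-2$. Write $A=A'+A''$, where $A'$ and $A''$ have the eigenvectors of $A$ and the eigenvalues $\min(\delta_i,1)$ and $\alpha_i=(\delta_i-1)_+$, respectively. Put $\Delta'=\Omega_0^{1/2}A'\Omega_0^{1/2}$ and $\Delta''=\Delta-\Delta'\succeq0$. Define the following functions of $\Delta$:

$$
M=\|A'\|_F^2,\qquad G=\sum_i\{\alpha_i-\log(1+\alpha_i/2)\},\qquad Q_j=\frac{\|\Delta_j\|_2^2}{1+\|\Delta_j\|_1},
$$

$$
Q=\sum_jQ_j,\qquad \Phi=\epsilon^2\|\Delta\|_F^2+\sum_{(i,j)\notin S_1}\rho\min(|\Delta_{ij}|,\rho).
$$

At most $M$ of the $\delta_i$ exceed 1. Consequently,

$$
\|\Delta'\|\le2\tau,\qquad \|\Delta'\|_F\le\tau M^{1/2},\qquad \operatorname{tr}A''\le\sum_{\delta_i>1}\delta_i\le\tau M^{1/2}\|\Delta\|_F. \tag{4.2}
$$

Treating entries below and above 1 separately, we also have

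$$
\rho^2\sum_{(i,j)\notin S_1}|\Delta_{ij}|\le\Phi. \tag{4.3}
$$

LEMMA 2. *With probability tending to 1, simultaneously for all $\Delta\succeq-2\Omega_0$,*

$$
\langle W,\Delta\rangle\ge-G-M/32+c_1Q-C\Phi .
$$

PROOF. *Step 1: a fixed matrix.* Fix $\Delta$ and $t\ge1$. Each random inequality in this step holds on $\mathcal E$, except on an event of probability at most $Ce^{-t}$.

By (F2), Lemma 1(c) and (4.2),

$$
\langle W,\Delta'\rangle=\langle Z,\Delta'\rangle+\langle L,\Sigma_0\Delta'\Sigma_0\rangle\ge-M/96-Ct/n. \tag{4.4}
$$

By Lemma 1(b) and (4.2),

$$
\langle W,\Delta''\rangle\ge\langle S,\Delta''\rangle-(1+C\epsilon)\operatorname{tr}A''\ge\langle S,\Delta''\rangle-\operatorname{tr}A''-M/96-C\Phi. \tag{4.5}
$$

We use three quarters of $\langle S,\Delta''\rangle$ to obtain the logarithms in $G$, by showing that

$$
\tfrac34\langle S,\Delta''\rangle\ge\sum_i\log(1+\alpha_i/2)-C\Phi-C\kappa t/n. \tag{4.6}
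$$

For Gaussian data, $E\exp(-n\langle S,\Delta''\rangle/4)=\prod_i(1+\alpha_i/2)^{-n/2}$. Markov's inequality gives $\frac12\langle S,\Delta''\rangle\ge\sum_i\log(1+\alpha_i/2)-2t/n$, and (4.6) follows since $\langle S,\Delta''\rangle\ge0$.

For other data, $\kappa=\log n$. Form $B$ from $\Delta''$ by replacing each $\alpha_i$ with $\min(\alpha_i,\kappa)$, and put $x=\langle\Sigma_0,B\rangle=\sum_i\min(\alpha_i,\kappa)$. Then $B\preceq\Delta''$, $\|B\|\le\tau\kappa$ and $\|B\|_F^2\le\tau^2\kappa x$. By (F2), $\langle S,\Delta''\rangle\ge2x/3-C\kappa t/n$. Now (4.6) follows from

$$
\log(1+\alpha/2)\le\tfrac12\min(\alpha,\log n)+\alpha^2/n,\qquad \alpha\ge0.
$$

To check this, note that the left side is at most $\alpha/2$. It is at most $\frac12\log n$ when $\alpha\le\sqrt n$, and at most $\log\alpha\le\frac12\log n+\alpha^2/n$ otherwise.

The remaining quarter yields $Q$. Let $D=\operatorname{diag}(1+\|\Delta_j\|_1)$. Diagonal dominance gives $\Delta\preceq D-I$, so $0\preceq\Delta''\preceq2\tau D$. Hence $\Delta''D^{-1}\Delta''\preceq2\tau\Delta''$, and

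$$
\Delta D^{-1}\Delta\preceq2\Delta''D^{-1}\Delta''+2\Delta'D^{-1}\Delta'\preceq4\tau\Delta''+2(\Delta')^2. \tag{4.7}
$$

Let $u_j=\sum_{i:(i,j)\notin S_1}|\Delta_{ij}|$. Then $\|\Delta_j\|_1^2\le2d\|\Delta_j\|_2^2+2u_j^2$. By Lemma 1(a) and (4.3),

$$
\langle S,\Delta D^{-1}\Delta\rangle=\sum_j\frac{\Delta_j^TS\Delta_j}{1+\|\Delta_j\|_1}\ge\frac Q{4\tau}-\frac1{\tau k}\sum_ju_j\ge\frac Q{4\tau}-C\Phi .
$$

Also $\langle S,(\Delta')^2\rangle\le C(M+t/n)$ by (F2) and (4.2). Taking the inner product of (4.7) with $S$, we find that, for a small enough $c_1>0$,

$$
\tfrac14\langle S,\Delta''\rangle\ge c_1Q-M/96-\Phi-t/n. \tag{4.8}
$$

Combining (4.4)–(4.6) and (4.8) gives

$$
\langle W,\Delta\rangle\ge-\Psi(\Delta)-C\kappa t/n,\qquad \Psi=G+M/32-c_1Q+C_1\Phi. \tag{4.9}
$$

The function $\Psi$ is nonrandom. The trace of (4.7), together with $G\ge\operatorname{tr}A''/2$, gives $Q\le8\tau^2G+2\tau^2M$. We take $c_1\le1/(64\tau^2)$, so that $\Psi\ge0$.

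*Step 2: uniformity.* In this step, sums over entries run over $i<j$ with $(i,j)\notin S_1$. Put $m_0=\sum\min(|\Delta_{ij}|/\rho,1)$. If $m_0<1$, all these entries are smaller than $\rho$. Since $W$ vanishes on $S_1$, we then have $|\langle W,\Delta\rangle|\le C\Phi$ on $\mathcal E$, and the claim follows from $\Psi\ge0$.

Otherwise let $m=\lceil m_0\rceil$, so that $\rho^2m\le2\rho^2m_0\le\Phi$. Let $z_{ij}$ be $\Delta_{ij}/\rho$ rounded toward zero. Partition these remaining matrices into cells according to $(z,m)$. In each nonempty cell, choose a nonrandom $\Delta^*$ at which $\Psi$ is within $\rho^2$ of its infimum over the cell. Apply (4.9) to $\Delta^*$ with

$$
t(z,m)=m\log\bar p+\sum_{z_{ij}\ne0}(3\log\bar p+2\log|z_{ij}|).
$$

We have

$$
\sum_{z,m}e^{-t(z,m)}\le(\bar p-1)^{-1}(1+4\bar p^{-3})^{p^2}\to0 .
$$

Hence (4.9) holds for all the chosen matrices at once, with probability tending to 1.

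Now take any $\Delta$ in the cell $(z,m)$. Both $\Delta$ and $\Delta^*$ satisfy $\sum|\Delta_{ij}-\rho z_{ij}|\le\rho m$. Their entries on $S_1$ may differ arbitrarily, but $W$ vanishes there. Thus $|\langle W,\Delta-\Delta^*\rangle|\le C\rho^2m\le C\Phi(\Delta)$.

At most $m$ of the $z_{ij}$ are nonzero. Since $\rho\ge n^{-1/2}$, each of them satisfies $\log|z_{ij}|\le\log\bar p+|\Delta_{ij}|$. By (4.3), $\kappa t(z,m)/n\le C\Phi(\Delta)$. Finally, $\Psi(\Delta^*)\le\Psi(\Delta)+\rho^2$. Together these give $\langle W,\Delta\rangle\ge-\Psi(\Delta)-C\Phi(\Delta)$. □

From now on, $\mathcal E$ also includes the event of Lemma 2.

LEMMA 3. *On $\mathcal E$, every positive definite $\Omega$ satisfies, with $\Delta=\Omega-\tilde\Omega$,*

$$
\ell(\Omega)-\ell(\tilde\Omega)\ge M/32+c_1Q-C(\operatorname{tr}L^4+\Phi).
$$

PROOF. Let $\eta=\tau\|L\|\le1/4$. Then $(1-\eta)\Omega_0\preceq\tilde\Omega\preceq(1+\eta)\Omega_0$, so $\Delta\succeq-2\Omega_0$. With $\tilde\Sigma=\tilde\Omega^{-1}$ and $U=\Sigma_0L\tilde\Sigma L\Sigma_0$, we have $\tilde\Sigma=\Sigma_0-\Sigma_0L\Sigma_0+U$. Since $0\preceq L\tilde\Sigma L\preceq CL^2$,

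$$
S-\tilde\Sigma=W-U,\qquad \|U\|_F^2\le C\operatorname{tr}L^4,\qquad \|U\|\le C\epsilon^2. \tag{4.10}
$$

Let $f(x)=x-\log(1+x)$, and let $\tilde\delta_i$ be the eigenvalues of $\tilde\Sigma^{1/2}\Delta\tilde\Sigma^{1/2}$. Then

$$
\ell(\Omega)-\ell(\tilde\Omega)=\langle W,\Delta\rangle-\langle U,\Delta\rangle+\sum_if(\tilde\delta_i).
$$

By Ostrowski's theorem [Horn and Johnson (2013), Theorem 4.5.9], congruence by an invertible $X$ multiplies each ordered eigenvalue by a factor between the extreme eigenvalues of $X^TX$. With $X=\tilde\Sigma^{1/2}\Omega_0^{1/2}$, this gives $\tilde\delta_i=\theta_i\delta_i$ with $\theta_i\ge1-\eta$. Hence $f(\tilde\delta_i)\ge f\{(1-\eta)\delta_i\}$.

If $\delta_i\le1$, this is at least $\delta_i^2/8$, because $f(x)\ge x^2/4$ on $(-1,1]$. If $\delta_i>1$, it is at least

$$
f(\delta_i)-\eta\delta_i=f(1)+\alpha_i-\log(1+\alpha_i/2)-\eta\delta_i .
$$

By (4.2) and (4.10), therefore,

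$$
\sum_if(\tilde\delta_i)-\langle U,\Delta\rangle\ge M/8+G-CM^{1/2}(\|U\|_F+\epsilon\|\Delta\|_F)\ge M/16+G-C(\operatorname{tr}L^4+\Phi).
$$

Adding the bound of Lemma 2 cancels $G$ and gives the result. □

For a matrix $\Omega$, define

$$
\pi_j=\sum_{i:(i,j)\notin S_1}p_\lambda(|\omega_{ij}|)+\sum_{i\ne j:(i,j)\in S_1}\{p_\lambda(|\omega_{ij}|)-h_\lambda\}_+ .
$$

Let $N_j$ count the $i\ne j$ with $(i,j)\in S_1$ and $|\omega_{ij}|\le a\lambda$. Put $\pi=\sum_j\pi_j$ and $N=\sum_jN_j$.

On $\mathcal E$ we have $\|\tilde\Omega\|\le5\tau/4$. Since $\beta\ge K\lambda\ge K^2\rho$, we also have $a\lambda\le\beta/4$, and the entries of $\tilde\Omega$ on $S_1$ have magnitudes in $[3\beta/4,R]$. Writing $\Delta=\Omega-\tilde\Omega$ and $x_j=\|\Delta_j\|_2$, we obtain from (C) that

$$
q(\Omega)-q(\tilde\Omega)\ge\ell(\Omega)-\ell(\tilde\Omega)+\pi-a\lambda^2N,\qquad x_j^2\ge\beta^2N_j/4. \tag{4.11}
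$$

LEMMA 4. *Assume* (A)–(C). *On $\mathcal E$, every positive definite $\Omega$ satisfies*

$$
q(\Omega)-q(\tilde\Omega)\ge c(M+Q+\pi+\lambda^2N)-C(\operatorname{tr}L^4+\epsilon^2\|\Delta\|_F^2).
$$

PROOF. We claim that

$$
\lambda^2N_j\le CK^{-1/2}(Q_j+\pi_j). \tag{4.12}
$$

This is immediate unless $\pi_j<K^{1/2}\lambda^2N_j$, so assume that inequality. Consider the entries of column $j$ outside $S_1$. By (C), at most $a\pi_j/\lambda^2\le aK^{1/2}d$ of them exceed $\lambda$ in magnitude. By (C) and (4.11), the magnitudes of the others sum to at most

$$
a\pi_j/\lambda\le aK^{1/2}\lambda N_j\le2aK^{1/2}(\lambda/\beta)\sqrt d\,x_j\le2a\sqrt d\,x_j .
$$

Applying the Cauchy–Schwarz inequality to the remaining entries gives $\|\Delta_j\|_1\le CK^{1/4}\sqrt d\,x_j$. Using (4.11), $N_j\le d$ and (B), we get

$$
Q_j\ge c\min\Big(x_j^2,\frac{x_j}{K^{1/4}\sqrt d}\Big)\ge cN_j\min\Big(\beta^2,\frac\beta{K^{1/4}d}\Big)\ge cK^{3/4}\lambda^2N_j .
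$$

This proves (4.12). Also $\Phi\le\epsilon^2\|\Delta\|_F^2+a\pi/K$, because $\rho\le\lambda/K$. For large $K$, the result follows from Lemma 3, (4.11) and (4.12). □

PROOF OF THEOREM 1. We work on $\mathcal E$. In case (i), (4.1) gives $n\lambda^2/d\ge n\lambda^4\ge K^2\log n$. Thus in both cases $\lambda^2\ge K^2d/n$, and so $\epsilon^2\le2\lambda^2/K^2$.

In case (ii), every feasible matrix has entries in $[-R,R]$. We may therefore change the penalty beyond $R$ and assume (D) in both cases. Since $s_{jj}\ge1/(2\tau)$, condition (D) shows that $q(\Omega)-\operatorname{tr}(\Omega)/(2\tau)+\log|\Omega|$ is bounded below. The sublevel sets of $q$ are thus compact subsets of the positive definite cone, and a minimizer exists. As $\tilde\Omega$ is feasible, $q(\hat\Omega)\le q(\tilde\Omega)$.

Conditions (C) and (D), applied to $t\le2R$ and $t>2R$ respectively, give

$$
\lambda^2(t+t^2)\le Cp_\lambda(t),\qquad t+t^2\le C+C\lambda^{-2}\{p_\lambda(t)-h_\lambda\}_+ . \tag{4.13}
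$$

We next show that

$$
\hat\omega_{jj}\le C(1+r_j),\qquad\text{where } r_j^2=\sum_{i\ne j}\hat\omega_{ij}^2 . \tag{4.14}
$$

This is trivial in case (ii). In case (i), set the off-diagonal entries in row and column $j$ of $\hat\Omega$ to zero, and halve $\hat\omega_{jj}$. By Fischer's inequality, the determinant falls by at most a factor of 2. Global optimality therefore gives

$$
\tfrac12s_{jj}\hat\omega_{jj}\le\log2-2\sum_{i\ne j}\{s_{ij}\hat\omega_{ij}+p_\lambda(|\hat\omega_{ij}|)\}. \tag{4.15}
$$

Now $-\sum_{i\ne j}s_{ij}\hat\omega_{ij}\le\tau r_j+C\rho\sum_{i\ne j}|\hat\omega_{ij}|$. By (4.13) and $\lambda^2\ge K\rho$, the penalty absorbs the last term. This proves (4.14).

Take $\Delta=\hat\Omega-\tilde\Omega$. By (4.13),

$$
\sum_{i\ne j}(|\hat\omega_{ij}|+\hat\omega_{ij}^2)\le C(d+\pi_j/\lambda^2).
$$

By (4.14), the diagonal term may be included in this sum. Each column of $\tilde\Omega$ has at most $d$ nonzero entries, all bounded by $R$. Since $d\lambda^2\le1$, it follows that

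$$
1+\|\Delta_j\|_1+x_j^2\le C(1+\pi_j)/\lambda^2 .
$$

If $\pi_j\le1$, this gives $\lambda^2x_j^2\le CQ_j$. If $\pi_j>1$, it gives $\lambda^2x_j^2\le C\pi_j$. Summing over $j$,

$$
\lambda^2\|\Delta\|_F^2\le C(Q+\pi).
$$

In particular, $\epsilon^2\|\Delta\|_F^2\le CK^{-2}(Q+\pi)$. For large $K$ this term can be absorbed in Lemma 4, and we conclude that

$$
M+\pi+\lambda^2N+\lambda^2\|\hat\Omega-\tilde\Omega\|_F^2\le C\operatorname{tr}L^4 . \tag{4.16}
$$

Lemma 1(d) now gives the first bound in (2.1). The remaining assertions follow from Lemma 1(d) and

$$
\frac{b^2}{\lambda^2}\le\frac d{n\lambda^2}\cdot\frac{p+s}n .\qquad\square
$$

PROOF OF THEOREM 2. (a) Each falsely selected entry contributes at least $\lambda^2/a$ to $\pi$, and each missed entry is counted in $N$. The claim follows from (4.16).

(b) By (4.16), $M=o_P(\lambda^2)$. With probability tending to 1 we have $M<1$, and then $\Delta''=0$. So $\|\Delta\|_F=o_P(\lambda)$ by (4.2). In particular, no entry of $\hat\Omega$ on $S_1$ vanishes.

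Put $V=\mathcal P\hat\Omega$ and $F=\hat\Omega-V$. Both $\|V-\tilde\Omega\|_F$ and $\|F\|_F$ are $o_P(\lambda)$, so $V$ is feasible with probability tending to 1. By (4.10),

$$
\|S-V^{-1}\|_{\max}\le\|W\|_{\max}+\|U\|_F+\|\tilde\Sigma-V^{-1}\|_F\le C\rho+o_P(\lambda).
$$

This is at most $\lambda/(2a)$ with probability tending to 1. Convexity of $\ell$ gives

$$
q(V+F)\ge q(V)+\sum_{(i,j)\notin S_1}\{p_\lambda(|F_{ij}|)-\|S-V^{-1}\|_{\max}|F_{ij}|\}. \tag{4.17}
$$

By (C), each summand is at least $\lambda|F_{ij}|/(2a)$. Optimality forces $F=0$.

(c) Let $\hat\Omega$ minimize $q$ over the positive definite matrices in $\mathcal V$. It exists on $\mathcal E$, and $q(\hat\Omega)\le q(\tilde\Omega)$. The competitor used for (4.15) lies in $\mathcal V$, and Lemma 1(a) gives $|\sum_{i\ne j}s_{ij}\hat\omega_{ij}|\le2\tau r_j$. Hence (4.14) holds, and the rest of the proof of Theorem 1 applies unchanged.

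The diagonal is unpenalized, so $(\hat\Omega^{-1})_{jj}=s_{jj}\le2\tau$. Both $S$ and $\hat\Omega^{-1}$ are positive semidefinite, and so $\|S-\hat\Omega^{-1}\|_{\max}\le4\tau$. Write a symmetric matrix near $\hat\Omega$ as $V+F$, with $V\in\mathcal V$ and $\mathcal PF=0$. In a small enough neighborhood, the slope condition makes every summand in (4.17) nonnegative. Thus $q(V+F)\ge q(V)\ge q(\hat\Omega)$. □

PROOF OF THEOREM 3. Let $H$ be the Sylvester–Hadamard matrix of order $p$ with its diagonal set to zero. It is symmetric, $\|H\|\le\sqrt p+1$, and exactly $p^2/2$ of its off-diagonal entries equal $+1$. Put $\Omega_0=I+\beta H$, whose eigenvalues lie in $[1/2,3/2]$.

The matrix $\Omega_1=\Omega_0+\beta\mathbf 1\mathbf 1^T$ is feasible for both problems. It has $p^2/2$ off-diagonal entries equal to $2\beta$, and the others are zero. Since $|\Omega_1|\ge|\Omega_0|$,

$$
q(\Omega_1)\le\ell(\Omega_0)+\beta\mathbf 1^TS\mathbf 1+h_\lambda p^2/2=\ell(\Omega_0)+O_P(\beta p)+h_\lambda p^2/2 .
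$$

The assumptions imply $p=o(n)$. Hence the eigenvalues $\mu_i$ of $\Omega_0^{1/2}Z\Omega_0^{1/2}$ are uniformly $o_P(1)$, and

$$
\ell(\Omega_0)-\min\ell=\sum_if(\mu_i)=O_P(p^2/n).
$$

Suppose that $\|\Omega-\Omega_0\|_F^2<p^2\beta^2/16$. Then fewer than $p^2/4$ entries are in error by $\beta/2$ or more. Each of the other off-diagonal entries has penalty at least $h_\lambda$. Uniformly over such $\Omega$,

$$
q(\Omega)-q(\Omega_1)\ge h_\lambda(p^2/4-p)-O_P(\beta p+p^2/n).
$$

Here $h_\lambda\ge\lambda^2/a$, $\beta=o(p\lambda^2)$ and $n\lambda^2\to\infty$. So the right side is positive with probability tending to 1. □

PROOF OF THEOREM 4. A minimizer exists because the criterion has compact sublevel sets. Work on $\mathcal E$, with $\Delta=\hat\Omega-\tilde\Omega$. Since $\Delta''\succeq0$, (4.2) gives

$$
\|\hat\Omega\|_F^2-\|\tilde\Omega\|_F^2\ge\|\Delta\|_F^2+2\langle\tilde\Omega,\Delta'\rangle\ge\|\Delta\|_F^2-C(pM)^{1/2}.
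$$

Optimality and Lemma 4 yield

$$
0\ge cM-C\gamma(pM)^{1/2}+(\gamma-C\epsilon^2)\|\Delta\|_F^2-C\operatorname{tr}L^4 .
$$

As $\gamma\ge K\epsilon^2$, we obtain $\gamma\|\Delta\|_F^2\le C(p\gamma^2+\operatorname{tr}L^4)$. Finally, $b^2\le p\gamma^2$ and $(p+s)/n\le p\gamma$, so Lemma 1(d) completes the proof. □

PROOF OF THEOREM 5. On the feasible set, the Hessian of $\ell$ is at least $R^{-2}$ times the identity. On $\mathcal E$, condition (C) gives $\|W\|_{\max}t\le p_\lambda(t)+Ct^2/K$, as one sees by treating $t\le\lambda$ and $t>\lambda$ separately. By (4.11), $\lambda^2N\le4\|\Delta\|_F^2/K^2$. Hence (4.10) and (4.11) give

$$
0\ge q(\hat\Omega)-q(\tilde\Omega)\ge\{1/(2R^2)-C/K\}\|\Delta\|_F^2-\|U\|_F\|\Delta\|_F .
$$

Thus $\|\Delta\|_F^2\le C\operatorname{tr}L^4$. The two rates follow from Lemma 1(d) and $d\le n$. If $b\to0$, then $\|\hat\Omega\|\le5\tau/4+o_P(1)$, so the constraint is inactive with probability tending to 1. □
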